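# Hysteresis, local time, and sharp limits for filtering a Kullback–Leibler optimal path that jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beutner, Lin and Lucas (2023) show that a mis-specified score-driven filter tracks the Kullback–Leibler (KL) optimal parameter path at rate $h^{1/4}$ in the sampling interval $h$, provided the expected score has a single root. We study what is possible without that proviso, measuring a filter by its regret, or excess KL divergence. Suppose that some law has two distinct KL-optimal densities, as happens in the Student's $t$ location model. A finite-dimensional filter with a fixed smooth bounded forcing variable and a continuous link then has non-vanishing regret whenever it settles at a stable point under that law. For a known regular Markov data generating process without leverage, we find the exact $h^{1/2}$ term of the smallest regret of any filter on compact sets of states, with no identification condition on the model. For a scalar state, a jump of the optimal path contributes a local time term and slows the best root mean squared error to $h^{1/8}$. Finally, for smooth models with bounded derivatives and such a tie, the minimax regret over processes whose KL criterion has bounded cumulative drift is of exact order $h^{1/3}$. A feasible randomized filter attains this order. Parameter spaces are compact throughout.

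**Keywords:** score-driven models, pseudo-true parameters, multiple optima, in-fill asymptotics, efficiency bounds, minimax regret.

## 1 Introduction

Score-driven filters (Creal et al., 2013; Harvey, 2013) move a time-varying parameter along the score of a postulated density. Beutner, Lin and Lucas (2023, henceforth BLL) justify them under mis-specification. Extending Nelson and Foster (1994), they prove consistency for the KL-optimal path, obtain a normal limit at rate $h^{1/4}$, and find the best forcing variable when the data generating process (DGP) is known. Excess KL divergence is locally quadratic in the filtering error, so their rate corresponds to a regret of order $h^{1/2}$.

BLL's Assumptions KL.2 and KL.4 require the KL criterion to have one minimizer and no other critical point. This can fail in the Student's $t$ location model of Harvey and Luati (2014), as in the static examples of Freedman and Diaconis (1982). When two local optima exchange rank, the optimal path jumps although the DGP moves continuously. Later tracking theory does not resolve this case. Donker van Heel et al. (2026) obtain error bounds under contraction conditions. Livieri and Palmari (2026) note that the target could switch between separated minima, and assume that it is unique.

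We make three contributions. First, the single-root assumption cannot be removed by changing the forcing variable or adding states. For smooth bounded recursions with a continuous link, local stability at a tie forces hysteresis, and the regret does not vanish (Theorem 1).

Second, we find the efficiency bound over all filters when the DGP is known, regular and free of leverage (Theorem 2). The model may have any number of optima, degenerate or on the boundary. The bound integrates the distributional Hessian of the maximized expected log-likelihood. For a scalar state, a jump of the optimal path contributes a local time term, and the best possible parameter error has order $h^{1/8}$ (Theorem 3).

Third, we allow the DGP to be unknown, non-Markov and subject to leverage, and bound only the cumulative drift of its KL criterion. For smooth models with bounded derivatives and a tie, the minimax regret has exact order $h^{1/3}$ (Theorem 4). The lower bound holds even on a class where knowledge of the DGP gives $h^{1/2}$ uniformly. The infeasible benchmark can thus be out of reach even in rate.

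Several tools are borrowed. Theorem 1 uses standard stochastic approximation arguments (Benveniste et al., 1990); see Berglund and Gentz (2002) for noisy hysteresis. The Kalman–Bucy limit behind Theorem 2 follows the idea of Goggin (1992), quantified for linear models by Banerjee and Gurvich (2025). The local decision problem at a jump resembles that of Hirano and Porter (2009). The new step is to integrate the local problems over a value function with arbitrary convex singularities.

The filter in Theorem 4 is the projected gradient method of Zinkevich (2003), applied to measures. Cube-root regret is known under a bound on the *total variation* of the criterion (Besbes et al., 2015). A diffusive DGP has total variation of order $h^{-1/2}$, for which that rate is only $h^{1/6}$. We show that martingale movement need not be counted. Rarely switching comparators appear in Min and Russo (2023), Brownian rewards in Slivkins and Upfal (2008), and random-sign lower bounds in Audibert and Tsybakov (2007).

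Section 2 gives an example and Section 3 the set-up. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the appendix. We write $|\cdot|$ for the Euclidean or induced norm, $\Phi$ for the standard normal distribution function, and $C,c$ for positive constants. References to numbered items in BLL are to the 2023 version.

## 2 A motivating example

Consider the model
$$p(y;\theta)\propto\{\nu+(y-\theta)^2\}^{-(\nu+1)/2},\qquad \theta\in[-K,K],$$
and fix $\sqrt\nu<y_0<K$. If $y=\pm y_0$ with equal probabilities, the expected log-likelihood is a decreasing function of
$$\{\nu+(y_0-\theta)^2\}\{\nu+(y_0+\theta)^2\}=\{\theta^2-(y_0^2-\nu)\}^2+4\nu y_0^2 .$$
It has two global maxima and a local minimum at zero, all non-degenerate. The same holds for a symmetric law $Q^0$ with a density supported close enough to $\pm y_0$. Call its maximizers $\pm\theta_+$, with $\theta_+>0$.

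Let $\psi_i$ be a Gaussian random walk with $\psi_0=0$ and step variance $h$, and draw $y_{i+1}$ from
$$\{1+\tfrac12\tanh(\psi_i)\operatorname{sign}y\}\,Q^0(\mathrm dy).\tag{2.1}$$
The optimal parameter jumps between $-\theta_+$ and $\theta_+$ whenever the state crosses zero. A score-driven filter does not follow, because the local maximum it occupies remains stable. Even the best filter cannot tell which maximum is higher while $|\psi_i|\lesssim h^{1/4}$. This event has probability of order $h^{1/4}$. On it, the parameter error has order one and the regret has order $h^{1/4}$. Theorems 1–3 make these statements precise.

## 3 General set-up

Let $n=1/h$ be an integer. The observations $y_i$ are adapted to a filtration $(\mathcal F_i)$, and $Q_i$ is the law of $y_{i+1}$ given $\mathcal F_i$. The model density $p(y;\theta)>0$ is continuous on a compact set $\Theta\subset\mathbb R^d$. Fix $\theta^\circ\in\Theta$ and put
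$$L(y,\theta)=\log\frac{p(y;\theta)}{p(y;\theta^\circ)},\qquad \ell(\theta,Q)=\int L(y,\theta)\,Q(\mathrm dy),\qquad r(\theta,Q)=\max_\Theta\ell(\cdot,Q)-\ell(\theta,Q).$$
We assume that $\sup_\theta|L(\cdot,\theta)|$ is integrable under every law considered. Thus $r$ is the KL divergence in excess of its minimum.

A *filter* is any sequence $\hat\theta_i\in\Theta$ of measurable functions of $y_1,\dots,y_i$ and independent randomization. Its regret is
$$R_h=h\sum_{i=0}^{n-1}\mathbb E\,r(\hat\theta_i,Q_i).$$

The model *has a tie* if, for some law $Q^0$, the function $\ell(\cdot,Q^0)$ has maximizers $\theta_+,\theta_-$ such that $D=L(\cdot,\theta_+)-L(\cdot,\theta_-)$ is not $Q^0$-a.s. zero. Since $D$ has mean zero, there is a mean-zero function $v$ with $|v|\le1$ and $\kappa:=\int vD\,\mathrm dQ^0>0$. Half the centred sign of $D$ is one choice. Define
$$Q^u=(1+uv)Q^0\quad(|u|\le\tfrac12),\qquad b(\theta)=\int vL(\cdot,\theta)\,\mathrm dQ^0.$$
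Then $\ell(\theta,Q^u)=\ell(\theta,Q^0)+ub(\theta)$ and $b(\theta_+)-b(\theta_-)=\kappa$. Comparing $\theta$ with $\theta_\pm$ gives, for $u\ge0$,
$$r(\theta,Q^u)\ge u\{b(\theta_+)-b(\theta)\},\qquad r(\theta,Q^{-u})\ge u\{b(\theta)-b(\theta_-)\}.\tag{3.1}$$
Consequently,
$$r(\theta,Q^u)+r(\theta,Q^{-u})\ge\kappa|u|\qquad\text{for all }\theta\in\Theta.\tag{3.2}$$

For $f:\mathbb R^k\to[-\frac12,\frac12]$, let $\mathbb P_f$ denote the following DGP of BLL's form. The state $\psi_i$ is a random walk from zero with $N(0,h\,\mathrm{Id})$ steps. Given its path, the observations are independent with $y_{i+1}\sim Q^{f(\psi_i)}$. Example (2.1) has $v=\operatorname{sign}$ and $f=\frac12\tanh$.

## 4 Asymptotic theory

### 4.1 Hysteresis

We extend BLL's recursion to any finite number $m$ of states and any gain exponent $\alpha\in(0,1)$:
$$\xi_{i+1}=\xi_i+h(\omega+\beta\xi_i)+h^\alpha g(y_{i+1},\xi_i),\qquad\hat\theta_i=\vartheta(\xi_i).\tag{4.1}$$
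Here $\xi_0,\omega,\beta,g$ and $\vartheta$ do not depend on $h$.

**Assumptions:**

**H.1** The link $\vartheta:\mathbb R^m\to\Theta$ is continuous. The function $g$ is continuously differentiable in $\xi$. Both $g$ and $\partial_\xi g$ are bounded uniformly in $y$ on compact sets of $\xi$.

**H.2** The solution of $\dot\xi=\int g(y,\xi)\,Q^0(\mathrm dy)$ from $\xi_0$ converges to a point $\xi^*$. All eigenvalues of $A=-\int\partial_\xi g(y,\xi^*)\,Q^0(\mathrm dy)$ have positive real parts.

The eigenvalue condition is the one in BLL's Assumption FC.5, imposed at the tie only.

**Theorem 1 (Hysteresis).** *Suppose that the model has a tie and that the data follow $\mathbb P_f$ with $k=1$ and $f=\frac12\tanh$. Under H.1–H.2, the filter (4.1) satisfies $\liminf_{h\downarrow0}R_h>0$.*

**Motivating example (continued).** Let $g$ be a positive multiple of the Student's $t$ score, and let $\vartheta$ clip to $[-K,K]$. Both assumptions hold for every $\xi_0\ne0$, so the score-driven filter is inconsistent. ■

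### 4.2 The efficiency bound

Now let $Q_i=Q_{\psi_i}$ for a family $(Q_x)_{x\in\mathbb R^k}$ that does not depend on $h$, and let
$$\psi_{i+1}=\psi_i+ha(\psi_i)+h^{1/2}B(\psi_i)\eta_{i+1}.$$
Write $\ell(\theta,x)$ and $r(\theta,x)$ for the values at $Q_x$.

**Assumptions:**

**E.1** The initial state is fixed. The $\eta_i$ are i.i.d. with mean zero, identity covariance and finite fourth moments. The functions $a,B$ are continuous with at most linear growth, and $\Sigma=BB^\top$ is positive definite. Given the state path, the observations are independent with $y_{i+1}\sim Q_{\psi_i}$. The state $\psi_{\lfloor t/h\rfloor}$ has a density that converges, uniformly on compact subsets of $(0,1]\times\mathbb R^k$, to a continuous function $\varrho_t(x)$.

**E.2** The laws $Q_x$ have densities $q(\cdot\,;x)$, and $x\mapsto\sqrt q$ is continuously differentiable in $L^2$, with score $S(y,x)$ and positive definite information $\mathcal I(x)$. On compact sets of $(x,x')$, the integral $\int|S(y,x)|^4\,\mathrm dQ_{x'}$ is bounded and, uniformly as $x'-x\to0$,
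$$\int S(y,x)\,\mathrm dQ_{x'}=\mathcal I(x)(x'-x)+o(|x'-x|),\qquad\int S(y,x)S(y,x)^\top\mathrm dQ_{x'}=\mathcal I(x)+o(1).$$

**E.3** For some bounded vector statistic $T$, the map $\mu(x)=\int T\,\mathrm dQ_x$ is injective and its derivative has rank $k$.

**E.4** The functions $\ell$, $\partial_x\ell$ and $H=\partial_x^2\ell$ are continuous on $\Theta\times\mathbb R^k$.

The state conditions in E.1 hold for Gaussian autoregressions such as those in BLL's examples. Assumptions E.2–E.3 concern only the DGP. The model need not be identified or even differentiable in $\theta$.

Let $W(x)$ be the positive definite solution of $W\mathcal IW=\Sigma$. This is BLL's optimal covariance for filtering the true state. Put $F(x)=\max_\theta\ell(\theta,x)$, with set of maximizers $\Theta^*(x)$. Choose a Borel selection $\theta^\sharp(x)\in\Theta^*(x)$ that maximizes $\operatorname{tr}\{W(x)H(\theta,x)\}$ over that set.

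By E.4, $F$ is locally a convex function minus a quadratic. Its distributional Hessian $\mathrm D^2F$ is therefore a matrix-valued Radon measure. Define
$$\Gamma(\mathrm dx)=\mathrm D^2F(\mathrm dx)-H(\theta^\sharp(x),x)\,\mathrm dx.$$

**Theorem 2 (Efficiency Bound).** *Assume E.1–E.4. Let $w\ge0$ be continuous with compact support, and let $ih\to t\in(0,1]$. Then*
$$\lim_{h\downarrow0}\;h^{-1/2}\inf_{\hat\theta_i}\mathbb E\big[w(\psi_i)\,r(\hat\theta_i,\psi_i)\big]=\frac12\int w(x)\varrho_t(x)\operatorname{tr}\{W(x)\Gamma(\mathrm dx)\}.\tag{4.2}$$
*The infimum is over all filters, including those that know the DGP.*

The bound is approached by filtering the true state and then applying $\theta^\sharp$. The regret remains $O(h^{1/2})$ however irregular the optimal path is. The parameter error behaves differently.

**Theorem 3 (Error at a Jump).** *Assume E.1–E.3 with $k=1$, and take $w$ and $i$ as in Theorem 2. Suppose that, near the support of $w$, the KL-optimal parameter is $\theta^*(x)=\theta_c(x)+J\,1\{x>x_0\}$ for $x\neq x_0$, with $\theta_c$ Lipschitz. Then, allowing estimators with values in $\mathbb R^d$,*
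$$\lim_{h\downarrow0}\;h^{-1/4}\inf_{\hat\theta_i}\mathbb E\big[w(\psi_i)\,|\hat\theta_i-\theta^*(\psi_i)|^2\big]=w(x_0)\varrho_t(x_0)\,|J|^2\sqrt{W(x_0)/\pi}.$$

**Motivating example (continued).** Assumptions E.1–E.4 hold with $T=\operatorname{sign}y$. We have $\mathcal I(0)=1/4$, $W(0)=2$ and $\Gamma(\{0\})=\kappa/2$. The implicit function theorem gives two smooth branches near zero. Take $w$ supported near zero with $w(0)=1$. The jump contributes $\kappa/(2\sqrt{2\pi t})$ to (4.2), and the smallest weighted mean squared error is asymptotic to $4\theta_+^2h^{1/4}/(\pi\sqrt t)$. ■

### 4.3 The minimax rate

We return to a general filtration. With $\ell_i=\ell(\cdot,Q_i)$, define the cumulative drift
$$V_h=\sum_{i=1}^{n-1}\mathbb E\sup_\theta\big|\mathbb E[\ell_i(\theta)\mid\mathcal F_{i-1}]-\ell_{i-1}(\theta)\big|.$$
Taylor's formula shows that $V_h$ is bounded for BLL's DGP, with or without leverage, whenever $\partial_x\ell$, $\partial_x^2\ell$ and $\mathbb E\{|a(\psi_i)|^2+|B(\psi_i)|^2\}$ are bounded.

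**Assumption M.** The functions $L(y,\cdot)$ belong to a reproducing kernel Hilbert space $\mathcal H$ that is dense in $C(\Theta)$. Its kernel $\mathsf k$ is continuous, and $\mathsf k(\theta,\theta)\le1$.

If $\Theta$ is a cube, one may take a Sobolev space of order greater than $d/2$, with rescaled norm. Uniformly bounded derivatives up to that order give $\sup_y\|L(y,\cdot)\|_{\mathcal H}<\infty$. This covers the Student's $t$ location model.

Identify a probability measure $\lambda$ on $\Theta$ with $\int\mathsf k(\theta,\cdot)\,\lambda(\mathrm d\theta)$. These elements form a compact convex set $\mathcal M\subset\mathcal H$ of diameter at most 2. Starting from any $\lambda_0\in\mathcal M$, set
$$\lambda_{i+1}=\operatorname{Proj}_{\mathcal M}\{\lambda_i+\gamma L(y_{i+1},\cdot)\},\qquad\hat\theta_i\sim\lambda_i.\tag{4.3}$$
For $\bar a>0$, let $\mathcal G_k(\bar a)$ be the set of $f\in C^2(\mathbb R^k)$ with $|f|\le\frac12$ and $|\nabla^2f|\le\bar a$.

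**Theorem 4 (Minimax Regret).**

*(a) Assume M. For every DGP with $V_h\le V$ and $\max_i\mathbb E\|L(y_i,\cdot)\|_{\mathcal H}^2\le G^2$, the filter (4.3) with $\gamma=2G^{-4/3}\{(G+V)h\}^{1/3}$ satisfies*
$$R_h\le4\{G^2(G+V)h\}^{1/3}.$$
*The choice $\gamma=h^{1/3}$ gives $R_h=O(h^{1/3})$ without knowledge of $G$ or $V$.*

*For (b) and (c), suppose that the model has a tie, fix $\bar a>0$, and let $h$ be small enough. The constant $c>0$ is absolute.*

*(b) There is an $f\in\mathcal G_1(\bar a)$, depending on $h$, such that under $\mathbb P_f$ every filter has $R_h\ge c\kappa(\bar ah)^{1/3}$, even if it knows $f$.*

*(c) Let $k=3$. Suppose that each $y_{i+1}$ is accompanied by a measurement of $\psi_i$ with independent standard normal noise. Filters that know $f$ achieve $R_h=O(h^{1/2})$ uniformly over $\mathcal G_3(\bar a)$. Every filter that does not depend on $f$ has*
$$\sup_{f\in\mathcal G_3(\bar a)}R_h\ge c\kappa(\bar ah)^{1/3}.$$

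Under $\mathbb P_f$ with $f\in\mathcal G_k(\bar a)$, we have $V_h\le\frac12k\bar a\sup|b|$. Choosing $\bar a$ small gives the following consequence.

**Corollary 1.** *Suppose that the model has a tie and satisfies M with $\sup_y\|L(y,\cdot)\|_{\mathcal H}<\infty$. For every fixed $V>0$, the minimax regret over all DGPs with $V_h\le V$ is of exact order $h^{1/3}$.*

## 5 Illustrative examples

### 5.1 Smooth branches

Suppose that near $x$ the maximizer $\iota(x)$ is unique, interior and non-degenerate, and that $\ell$ is smooth. Differentiating the first-order condition gives
$$\Gamma(\mathrm dx)=\iota'(x)^\top\{-\partial_\theta^2\ell(\iota(x),x)\}\,\iota'(x)\,\mathrm dx.$$
The bound (4.2) is then the quadratic loss of an error with covariance $h^{1/2}\iota'W\iota'^\top$. For invertible $\iota'$, this is the covariance in BLL's Corollary 1.

### 5.2 Jumps and local time

Let $k=1$, and let two branches cross at $x_0$. Then $\Gamma$ has an atom of size $F'(x_0+)-F'(x_0-)$. Theorem 2 holds along every sequence $ih\to t$, hence uniformly on $[t_0,1]$ for $t_0>0$. The atom adds
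$$h^{1/2}\,w(x_0)\,\frac{F'(x_0+)-F'(x_0-)}{2\sqrt{\Sigma(x_0)\mathcal I(x_0)}}\;\times\;\Sigma(x_0)\int_{t_0}^1\varrho_t(x_0)\,\mathrm dt$$
to the smallest integrated regret. The last factor is the expected local time at $x_0$ of the limiting diffusion. A state occupied with probability zero thus contributes at leading order. Integrating a pointwise asymptotic variance would miss this term.

## 6 Conclusions

Ties separate three rates. Stable recursions of the form (4.1) can have constant regret. The best regret that can be guaranteed under bounded drift has order $h^{1/3}$. Knowledge of a regular DGP without leverage restores $h^{1/2}$, with an explicit constant on compact sets of states.

We have not found the sharp constant in Corollary 1 or extended Theorem 2 to leverage. The lower bounds in Theorem 4 use DGPs that vary with $h$. They leave open whether one feasible filter can attain $O(h^{1/2})$ for each fixed regular DGP.

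# Appendix

## A Hysteresis

**Proof of Theorem 1.** One of $b(\theta_+)-b(\vartheta(\xi^*))$ and $b(\vartheta(\xi^*))-b(\theta_-)$ is at least $\kappa/2$. Suppose it is the first; the other case is symmetric.

Put $\gamma=h^\alpha$ and $\bar g_u(\xi)=\int g(y,\xi)\,Q^u(\mathrm dy)$, so that $\bar g_0(\xi^*)=0$. Let $P$ be the positive definite solution of $A^\top P+PA=2\,\mathrm{Id}$, and put $N(\xi)=(\xi-\xi^*)^\top P(\xi-\xi^*)$. By (3.1), continuity of $b\circ\vartheta$ and linearization, there is a $c_0>0$ such that on $\{N\le c_0\}$,
$$r(\vartheta(\xi),Q^u)\ge\kappa u^+/4,\qquad(\xi-\xi^*)^\top P\bar g_0(\xi)\le-\tfrac12|\xi-\xi^*|^2.\tag{A.1}$$

Choose $\tau$ such that the solution in H.2 has $N<c_0/4$ at time $\tau$. During the first $i_0=\lfloor\tau/\gamma\rfloor=o(n)$ steps, $\max_i|f(\psi_i)|\to0$ in probability. Stop (4.1) on leaving a large ball. Over these steps its martingale part has variance $O(\gamma)$, and the terms of order $h$ sum to $o(1)$. Gronwall's inequality gives $N(\xi_{i_0})<c_0/4$ with probability tending to one.

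On $\{N\le c_0\}$ we have $|\bar g_u-\bar g_0|\le C|u|$, and one step changes $N$ by at most $C\gamma$. Hence there are $u_0,c_1>0$ such that, for small $h$,
$$\mathbb E[N(\xi_{i+1})-N(\xi_i)\mid\mathcal F_i]\le-c_1\gamma$$
whenever $c_0/4\le N(\xi_i)\le c_0$ and $|f(\psi_i)|\le u_0$. For a small fixed $c_2>0$, the process $\exp\{c_2N(\xi_i)/\gamma\}$ is therefore a supermartingale in this region.

Let $\sigma$ be the first time that $|f(\psi_i)|>u_0$. An exit from $\{N\le c_0\}$ between $i_0$ and $\sigma$ requires a passage through the region from $N\le c_0/2$ to $N>c_0$. By optional stopping and a union bound over starting times, this has probability at most $n\exp\{-c_0c_2/(2\gamma)\}\to0$. Thus (A.1) gives
$$R_h\ge\frac\kappa4\,\mathbb E\Big[h\sum_{i<\sigma\wedge n}f(\psi_i)^+\Big]-o(1).$$
With positive probability, Brownian motion stays in $\{|f|<u_0\}$ and spends positive time above zero. Donsker's theorem completes the proof. ■

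## B Efficiency bounds

Put $\varepsilon=h^{1/4}$. For a chain started at $x$, define $X_h(s)=(\psi_{\lfloor s/\varepsilon^2\rfloor}-x)/\varepsilon$. By E.1 and Burkholder's inequality, $\sup_{s\le\tau}|X_h(s)|$ has bounded fourth moments for $x$ in a compact set. If the starting points converge to $x$, the martingale central limit theorem gives $X_h\Rightarrow X$, a Brownian motion with covariance $\Sigma(x)$. For the original chain, linear growth also gives
$$\mathbb P(|\psi_i-\psi_{i-N}|>c)=O(\varepsilon^4)\qquad\text{for fixed }c>0\text{ and }N=O(\varepsilon^{-2}).\tag{B.1}$$

### B.1 The local experiment

Let $W_\tau$ solve $\dot W_\tau=\Sigma-W_\tau\mathcal IW_\tau$ with $W_0=0$. Then $W_\tau\to W$ locally uniformly in $x$ as $\tau\to\infty$. For $\tau>0$, both $W_\tau$ and $\tau\Sigma-W_\tau$ are positive definite.

**Lemma B.1.** *Start the chain at $x_h\to x$. Put $N=\lfloor\tau/\varepsilon^2\rfloor$ and $m_h=\mathbb E[X_h(\tau)\mid y_1,\dots,y_N]$. Let $U_h$ be any function of these observations with values in a fixed compact set. Every subsequential limit $(X(\tau),Z,U)$ of $(X_h(\tau),m_h,U_h)$ satisfies*
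$$Z\sim N(0,\tau\Sigma-W_\tau),\qquad X(\tau)-Z\sim N(0,W_\tau),$$
*and $X(\tau)-Z$ is independent of $(Z,U)$.*

**Proof.** Under a reference measure $\mathbb P^\circ$, let the state path keep its law and let the $y_j$ be i.i.d. $Q_{x_h}$, independent of that path. Then $M_h(s)=\varepsilon\sum_{j\le s/\varepsilon^2}S(y_j,x_h)$ converges to a Brownian motion $M$ with covariance $\mathcal I(x)$.

Condition on a path with $\sup|X_h|\le C$, and put
$$\delta_j=\psi_j-x_h,\qquad Y_j=2\big\{\sqrt{q(y_{j+1};\psi_j)/q(y_{j+1};x_h)}-1\big\}.$$
By E.2, uniformly in $j$,
$$\mathbb E^\circ\{Y_j-\delta_j^\top S(y_{j+1},x_h)\}^2=o(\varepsilon^2),\qquad\mathbb E^\circ Y_j=-\tfrac14\delta_j^\top\mathcal I\delta_j+o(\varepsilon^2).$$
It follows that $\max|Y_j|\to0$ and $\sum Y_j^2-\sum\delta_j^\top\mathcal I\delta_j\to0$ in probability. The log-likelihood ratio of the true measure to $\mathbb P^\circ$ is therefore
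$$2\sum\log(1+Y_j/2)=\sum\delta_j^\top S(y_{j+1},x_h)-\tfrac12\sum\delta_j^\top\mathcal I\delta_j+o_P(1).$$
Approximate $X_h$ by step functions on a fixed grid. The conditional variance of the resulting error is bounded by a multiple of the squared modulus of continuity of $X_h$. The likelihood ratio thus converges, jointly with $(X_h,M_h)$, to
$$\Lambda=\exp\Big(\int_0^\tau X^\top\mathrm dM-\frac12\int_0^\tau X^\top\mathcal IX\,\mathrm ds\Big).$$
Since $\Lambda>0$ and $\mathbb E^\circ\Lambda=1$, the two sequences of measures are mutually contiguous.

Pass to a subsequence on which $(X_h,M_h,m_h,U_h)$ converges. In the reference limit, $X$ is independent of $(M,m,U)$. By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), the true limit has density $\Lambda$ with respect to the reference limit. Bayes' formula shows that the law of $X$ given $(M,m,U)$ is its posterior in the model $\mathrm dM=\mathcal IX\,\mathrm ds+\mathcal I^{1/2}\mathrm d\mathsf B$, where $\mathsf B$ is an independent standard Brownian motion. By the Kalman–Bucy theorem, the posterior of $X(\tau)$ is $N(Z,W_\tau)$, with $Z$ distributed as stated.

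Finally, $\mathbb E[\{X_h(\tau)-m_h\}\phi(M_h,m_h,U_h)]=0$ for bounded continuous $\phi$. Uniform integrability carries this identity to the limit, so $m=Z$. ■

We next construct an estimator that does not know the starting state. Fix a closed ball $\mathcal K$ in the interior of a closed ball $\mathcal K'$. Use $n_0=\lfloor\varepsilon^{-2}\rfloor$ observations, followed by $N=\lfloor\tau\varepsilon^{-2}\rfloor$ more. Let $\bar T$ average $T$ over the first group, and let $\tilde\psi$ minimize $|\bar T-\mu(\cdot)|$ on $\mathcal K'$. With $A=W\mathcal I$ and an independent standard normal vector $\zeta$, put
$$\hat\psi=\tilde\psi+\varepsilon^2\sum_{j=0}^{N-1}e^{-j\varepsilon^2A(\tilde\psi)}\,W(\tilde\psi)\,S(y_{n_0+N-j},\tilde\psi)+\varepsilon\zeta/\tau.\tag{B.2}$$
Apart from its last term, this is BLL's optimal filter linearized at $\tilde\psi$.

**Lemma B.2.** *For a start $x\in\mathcal K$, put $\mathsf X_h=(\psi_{n_0+N}-x)/\varepsilon$ and $\mathsf Z_h=(\hat\psi-x)/\varepsilon$. After modification on an event of probability $O(\varepsilon^4)$, the vector $\mathsf Z_h$ has bounded fourth moments and a bounded density, uniformly in $x$ and $h$. Along $x_h\to x$, the pair converges to a centred Gaussian pair $(\mathsf X,\mathsf Z)$ whose covariance is non-singular and continuous in $x$. Moreover, $\Omega_\tau:=\operatorname{Cov}(\mathsf X-\mathsf Z)\to W$ uniformly on $\mathcal K$ as $\tau\to\infty$.*

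**Proof.** Discard the scores observed after the state first leaves $\mathcal K'$. Such an exit has probability $O(\varepsilon^4)$.

By E.3 and compactness, $|\mu(x')-\mu(x)|\ge c|x'-x|$ on $\mathcal K'$. Hence $|\tilde\psi-x|\le C|\bar T-\mu(x)|$, which has fourth moment $O(\varepsilon^4)$. The scores in (B.2) have conditional means $O(|\psi_j-\tilde\psi|)$ and bounded fourth moments. Burkholder's inequality gives the moment bound, and $\zeta$ gives the density bound.

The vector $(\bar T-\mu(x_h))/\varepsilon$ converges to $\mu'(x)\int_0^1X\,\mathrm ds$ plus independent $N(0,\operatorname{Var}_{Q_x}T)$ noise. Thus $(\tilde\psi-x_h)/\varepsilon$ converges to $(\mu'^\top\mu')^{-1}\mu'^\top$ times this vector. Call the limit $Z(1)$. By E.2 and the martingale central limit theorem, $\mathsf X=X(1+\tau)$ and $\mathsf Z=Z(1+\tau)+\zeta/\tau$, where
$$\mathrm dZ=A(X-Z)\,\mathrm ds+W\,\mathrm dM.$$
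Here $M$ is an independent Brownian motion with covariance $\mathcal I$. This proves the assertions about the joint law.

Since $\Sigma+W\mathcal IW=AW+WA^\top$, we obtain
$$\Omega_\tau=W+e^{-\tau A}\{\operatorname{Cov}(X(1)-Z(1))-W\}e^{-\tau A^\top}+\tau^{-2}\mathrm{Id}.$$
The matrix $A$ is similar to the positive definite matrix $W^{1/2}\mathcal IW^{1/2}$, which gives the last claim. ■

### B.2 Two facts about convex functions

Multiply $\ell$ by a smooth non-negative function of $x$ that has compact support and equals one near the support of $w$. This changes neither side of (4.2). Now $r$ is bounded, and $H$ is bounded and uniformly continuous.

Next add $C|x|^2$ to $\ell$, which changes neither $r$ nor $\Gamma$. For large $C$, the function $F$ is convex, and it is quadratic outside a compact set. We retain the notation $\ell,F,H$. For convex $f$ differentiable at $z'$, put
$$\mathcal D_f(z,z')=f(z)-f(z')-\nabla f(z')^\top(z-z').$$
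Let $\mathcal C$ be the set of convex functions with $0\le f(z)\le8(1+|z|)^3$. It is compact under locally uniform convergence, and its members satisfy $\mathcal D_f(z,z')\le C(1+|z|+|z'|)^3$.

**Lemma B.3.** *For almost every $x$ there are $E_\varepsilon(x)>0$ and $f_{x,\varepsilon}\in\mathcal C$ such that*
$$\mathcal D_F(x+\varepsilon z,x)=E_\varepsilon(x)f_{x,\varepsilon}(z)\qquad\text{for all }z.$$
*On every compact set, $\int E_\varepsilon\,\mathrm dx=O(\varepsilon^2)$.*

**Proof.** Put $e(x,\rho)=\sup_{|z|\le\rho}\mathcal D_F(x+z,x)$. Let $u_1,\dots,u_k$ be the coordinate vectors multiplied by $\sqrt k\rho$. The ball of radius $\rho$ lies in the convex hull of the $\pm u_j$, so
$$e(x,\rho)\le\sum_{j=1}^k\{F(x+u_j)+F(x-u_j)-2F(x)\}.$$
Integrate against a smooth non-negative cutoff and move the second differences onto the cutoff. On compact sets this gives $\int e(x,\rho)\,\mathrm dx\le C\rho^2$ for $\rho\le1$. Quadratic growth gives the same bound for $\rho>1$. Now take
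$$E_\varepsilon(x)=\varepsilon^2+\sum_{j\ge0}2^{-3j}e(x,2^j\varepsilon).$$
The integral bound follows by summation. To bound $f_{x,\varepsilon}(z)$, use the smallest $j\ge0$ with $2^j\ge|z|$. ■

**Lemma B.4.** *For each $x$, let $(\mathsf X,\mathsf Z)$ be centred Gaussian with a non-singular covariance that is continuous in $x$. Put $\Omega(x)=\operatorname{Cov}_x(\mathsf X-\mathsf Z)$. For continuous $\phi$ with compact support,*
$$\varepsilon^{-2}\int\phi(x)\,\mathbb E_x\mathcal D_F(x+\varepsilon\mathsf X,x+\varepsilon\mathsf Z)\,\mathrm dx\longrightarrow\frac12\int\phi\operatorname{tr}\{\Omega\,\mathrm D^2F(\mathrm dx)\}.$$

**Proof.** Let $n_x(z,e)$ be the density of $(\mathsf Z,\mathsf X-\mathsf Z)$. For smooth $F$, Taylor's integral formula and a change of variables write the left side as $\int\operatorname{tr}\{K_\varepsilon(u)\,\mathrm D^2F(\mathrm du)\}$, where
$$K_\varepsilon(u)=\int_0^1(1-s)\iint ee^\top\,\big[\phi(x)\,n_x(z,e)\big]_{x=u-\varepsilon(z+se)}\,\mathrm dz\,\mathrm de\,\mathrm ds.$$
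This kernel is continuous and bounded by $Ce^{-c|u|^2}$, uniformly in $\varepsilon\le1$. The measure $\mathrm D^2F$ has uniformly bounded mass on unit balls, so mollification extends the identity to our $F$. Since $K_\varepsilon\to\phi\Omega/2$ pointwise, dominated convergence applies. ■

### B.3 Proofs of the theorems

**Proof of Theorem 2.**

*I. Lower bound.* Fix $\tau,\delta>0$, and put $N=\lfloor\tau/\varepsilon^2\rfloor$ and $\phi=(w-\delta)^+$. By (B.1), uniform continuity of $w$ and boundedness of $r$,
$$\mathbb E[w(\psi_i)r(\hat\theta_i,\psi_i)]\ge\mathbb E[\phi(\psi_{i-N})r(\hat\theta_i,\psi_i)]-O(\varepsilon^4).$$
Condition on $\mathcal F_{i-N}$ and on the randomization. By the Markov property, the conditional regret is at least $\mathcal R_h(\psi_{i-N})$. Here $\mathcal R_h(x)$ is the smallest regret after $N$ observations from the known start $x$.

Write $\mathsf X_h=X_h(\tau)$, and expand $\ell(\hat\theta,x+\varepsilon\mathsf X_h)$ around $x+\varepsilon m_h$. The linear term has mean zero. Uniformly on compact sets,
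$$\mathcal R_h(x)\ge\mathbb E_x[F(x+\varepsilon\mathsf X_h)-F(x+\varepsilon m_h)]+\varepsilon^2d_h(x)-o(\varepsilon^2),\tag{B.3}$$
where
$$d_h(x)=\inf_{\hat\theta}\mathbb E_x\Big[\varepsilon^{-2}r(\hat\theta,x+\varepsilon m_h)-\tfrac12(\mathsf X_h-m_h)^\top H(\hat\theta,x)(\mathsf X_h-m_h)\Big].$$

The first term in (B.3) equals $E_\varepsilon(x)\,\mathbb E_x[f_{x,\varepsilon}(\mathsf X_h)-f_{x,\varepsilon}(m_h)]$. Lemma B.1 and the fourth moment bounds show that
$$\mathbb E_x[f(\mathsf X_h)-f(m_h)]-\mathbb E_x\mathcal D_f(X(\tau),Z)\longrightarrow0$$
uniformly over $f\in\mathcal C$ and $x$ in a compact set. To see the uniformity, pass to subsequences along which both $x_h$ and $f_h$ converge. By Lemma B.3, replacing the first term by its Gaussian counterpart costs $o(\varepsilon^2)$ after integration over $x$. Lemma B.4 then evaluates its integral, with $\Omega=W_\tau$.

For the second term, fix $x$ and take nearly optimal estimators along a subsequence on which $d_h(x)$ is bounded. Then $\mathbb E_xr(\hat\theta,x+\varepsilon m_h)\to0$, so every limit of $\hat\theta$ lies in $\Theta^*(x)$. The independence in Lemma B.1 gives
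$$\liminf d_h(x)\ge-\tfrac12\max_{\theta\in\Theta^*(x)}\operatorname{tr}\{W_\tau(x)H(\theta,x)\}.$$
The functions $d_h$ are uniformly bounded below on compact sets. By Fatou's lemma and the density convergence in E.1, the lower limit of the left side of (4.2) is at least
$$\frac12\int\phi\varrho_t\Big[\operatorname{tr}\{W_\tau\mathrm D^2F(\mathrm dx)\}-\max_{\theta\in\Theta^*(x)}\operatorname{tr}\{W_\tau H(\theta,x)\}\,\mathrm dx\Big].$$
Let $\tau\to\infty$ and $\delta\to0$.

*II. Upper bound.* Apply (B.2) to the last $n_0+N$ observations, and set $\hat\theta_i=\theta^\sharp(\hat\psi)$. Let $\phi=w+\delta\chi$, where $\chi\ge0$ is continuous, has compact support, and equals one near the support of $w$. Choose $\mathcal K$ to contain the support of $\phi$. By (B.1), the weighted regret is at most $\mathbb E[\phi(\psi_{i-n_0-N})r(\hat\theta_i,\psi_i)]+O(\varepsilon^4)$. The modification in Lemma B.2 also costs $O(\varepsilon^4)$.

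Since $\hat\psi$ has a density, $F$ is almost surely differentiable there, and $\nabla F(\hat\psi)=\partial_x\ell(\hat\theta_i,\hat\psi)$. Put $H^\sharp(x)=H(\theta^\sharp(x),x)$. Given a start $x$, Taylor's formula shows that the regret equals
$$E_\varepsilon(x)\,\mathbb E_x\mathcal D_{f_{x,\varepsilon}}(\mathsf X_h,\mathsf Z_h)-\tfrac12\varepsilon^2\,\mathbb E_x\big[(\mathsf X_h-\mathsf Z_h)^\top H^\sharp(x+\varepsilon\mathsf Z_h)(\mathsf X_h-\mathsf Z_h)\big]+o(\varepsilon^2),$$
uniformly on $\mathcal K$.

If convex functions $f_h$ converge locally uniformly to $f$ and $z_h\to z$, every limit of subgradients of $f_h$ at $z_h$ is a subgradient of $f$ at $z$. The limit $\mathsf Z$ has a density, so $f$ is almost surely differentiable at $\mathsf Z$. The subsequence argument of Part I therefore replaces $(\mathsf X_h,\mathsf Z_h)$ by $(\mathsf X,\mathsf Z)$ in the first term, uniformly over $\mathcal C\times\mathcal K$. Lemmas B.3 and B.4 apply as before, now with $\Omega=\Omega_\tau$.

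The vectors $\mathsf Z_h$ are tight and have uniformly bounded densities. Hence $H^\sharp(x+\varepsilon\mathsf Z_h)\to H^\sharp(x)$ in probability at every Lebesgue point of $H^\sharp$. Dominated convergence handles the second term. The upper limit in (4.2) is thus at most $\frac12\int\phi\varrho_t\operatorname{tr}\{\Omega_\tau\Gamma(\mathrm dx)\}$. Let $\tau\to\infty$ and $\delta\to0$. ■

**Proof of Theorem 3.** For the lower bound, project $\hat\theta_i$ on the convex hull of $\Theta$ and condition on $\mathcal F_{i-N}$. Write $\psi_{i-N}=x_0+\varepsilon u$. By Lemma B.1, the lower limit of the optimal conditional risk is at least
$$w(x_0)|J|^2\,\mathbb E\big[\Phi(1-\Phi)\big]\big((u+Z)/\sqrt{W_\tau}\big),$$
which is the weighted mean of the posterior variance of $J1\{u+X(\tau)>0\}$. Integrate over $u$, with Jacobian $\varepsilon$. Fatou's lemma and the identity $\int\Phi(1-\Phi)=\pi^{-1/2}$ give the claimed constant with $W_\tau$ in place of $W$. Let $\tau\to\infty$.

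For the upper bound, extend $\theta_c$ to a bounded Lipschitz function and use
$$\hat\theta_i=\theta_c(\hat\psi)+J\,\Phi\Big(\frac{\hat\psi-x_0}{\varepsilon\sqrt{W(x_0)}}\Big).$$
Starts outside a large ball $\mathcal K$ contribute $O(\varepsilon^4)$ by (B.1). The continuous part has squared error $O(\varepsilon^2)$. From a start $x_0+\varepsilon u\in\mathcal K$, the fourth moment bounds show that the jump part has squared error at most $C(1+|u|)^{-4}$. The cross term is then $O(\varepsilon^{3/2})$.

By Lemma B.2, dominated convergence and the substitution $s=u+\mathsf Z$, the risk divided by $\varepsilon$ tends to
$$w(x_0)\varrho_t(x_0)|J|^2\int\mathbb E\big\{\Phi(s/\sqrt W)-1\{s+e>0\}\big\}^2\,\mathrm ds,\qquad e\sim N(0,\Omega_\tau).$$
As $\tau\to\infty$, the integral tends to $\sqrt{W/\pi}$. ■

## C The minimax rate

The following lemma is an analogue of Doob's upcrossing inequality for an arbitrary compact parameter set.

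**Lemma C.1.** *Under the conditions of Theorem 4(a), for every $\delta>0$ there is an adapted path $\bar\theta_i$ with $r(\bar\theta_i,Q_i)\le\delta$ for all $i$. Its number of changes $\mathsf S$ satisfies $\mathbb E\,\mathsf S\le(G+V)/\delta$.*

**Proof.** Let $\bar\theta_0$ maximize $\ell_0$. Keep the previous value unless its regret exceeds $\delta$, and in that case move to a maximizer of $\ell_i$. Each move gains more than $\delta$. Telescoping gives
$$\ell_{n-1}(\bar\theta_{n-1})-\ell_0(\bar\theta_0)\ge\delta\,\mathsf S+\sum_{i=1}^{n-1}\{\ell_i(\bar\theta_{i-1})-\ell_{i-1}(\bar\theta_{i-1})\}.$$
The sum has expectation at least $-V$, because $\bar\theta_{i-1}$ is $\mathcal F_{i-1}$-measurable. The left side has expectation at most $G$, because $\ell_0(\bar\theta_0)\ge\ell_0(\theta^\circ)=0$ and $\sup_\theta|L(y,\theta)|\le\|L(y,\cdot)\|_{\mathcal H}$. ■

**Proof of Theorem 4.**

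*(a)* Put $z_i=\mathsf k(\bar\theta_i,\cdot)\in\mathcal M$ and $L_{i+1}=L(y_{i+1},\cdot)$. Projection does not increase the distance to $z_i$, so
$$\langle L_{i+1},z_i-\lambda_i\rangle\le\frac{\|\lambda_i-z_i\|^2-\|\lambda_{i+1}-z_i\|^2}{2\gamma}+\frac\gamma2\|L_{i+1}\|^2.$$
On each of the $\mathsf S+1$ stretches where $z_i$ is constant, the first term on the right sums to at most $2/\gamma$. Since $z_i$ and $\lambda_i$ are $\mathcal F_i$-measurable, the left side has expectation $\mathbb E[\ell_i(\bar\theta_i)-\ell_i(\hat\theta_i)]$. Lemma C.1 yields
$$R_h\le\delta+\frac{2h}\gamma+\frac{2h(G+V)}{\gamma\delta}+\frac{\gamma G^2}2.$$
For $\delta=\{G^2(G+V)h\}^{1/3}$ and $\gamma=2\delta/G^2$, each term is at most $\delta$. Taking $\delta=\gamma=h^{1/3}$ gives the second assertion.

For the lower bounds, let $c_*>0$ be a small absolute constant and set
$$\rho^2=c_*(h/\bar a^2)^{1/3},\qquad\delta=\bar a\rho^2=c_*(\bar ah)^{1/3}.$$
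Then $\delta^2\rho^2/h=c_*^3$. If $|u|,|u'|\le\delta\le\frac12$, the chi-squared bound gives
$$\mathrm{KL}(Q^u\|Q^{u'})\le2(u-u')^2\le8\delta^2.\tag{C.1}$$

*(b)* Take $f(x)=\delta\sin(x/\rho)$ and $N=\lceil100\rho^2/h\rceil=o(n)$. Fix $i\ge N$, and let $P$ be the joint law of the states and observations up to time $i$. Let $P'$ be its image under the map that adds $\pi\rho(j-i+N)^+/N$ to $\psi_j$ and leaves the observations unchanged. By the chain rule and (C.1),
$$\mathrm{KL}(P'\|P)\le\frac{\pi^2\rho^2}{2Nh}+8N\delta^2\le\frac{\pi^2}{200}+808c_*^3\le\frac18.$$
Pinsker's inequality bounds the total variation distance by $1/4$. The map reverses the sign of $f(\psi_i)$ and leaves $\hat\theta_i$ unchanged. Conditioning on the randomization and using (3.2), we get
$$\begin{aligned}2\,\mathbb E\,r(\hat\theta_i,Q_i)&=\int r(\hat\theta_i,Q^{f(\psi_i)})\,\mathrm dP+\int r(\hat\theta_i,Q^{-f(\psi_i)})\,\mathrm dP'\\&\ge\kappa\int|f(\psi_i)|\,\mathrm d(P\wedge P')\;\ge\;\kappa\delta\big\{\mathbb E|\sin(\psi_i/\rho)|-\tfrac14\big\}.\end{aligned}$$
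Finally, $\mathbb E|\sin(\psi_i/\rho)|\ge\mathbb E\sin^2(\psi_i/\rho)=\frac12(1-e^{-2ih/\rho^2})>0.49$. Each $i\ge N$ therefore has regret at least $\kappa\delta/10$.

*(c) Lower bound.* Fix a smooth non-zero function $\varphi$ supported in $(0,1)^3$, with $0\le\varphi\le1$ and $|\nabla^2\varphi|\le1$. For independent fair signs $\sigma_j$, put
$$f(x)=\delta\sum_{j\in\mathbb Z^3}\sigma_j\,\varphi(x/\rho-j).$$
Every realization belongs to $\mathcal G_3(\bar a)$.

At time $i$, reveal the state path and every sign except that of the cube containing $\psi_i$. The side measurements then carry no further information. Let $N_i$ count the earlier visits to that cube. Bounding the Gaussian density by its maximum gives
$$\mathbb EN_i\le\sum_{l\ge1}\min\big\{1,(\rho^2/(lh))^{3/2}\big\}\le3\rho^2/h.$$
By (C.1) and Pinsker's inequality, the two conditional laws of the data are within total variation distance $2\delta\sqrt{N_i}$. Inequality (3.2) and Jensen's inequality give
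$$\mathbb E\,r(\hat\theta_i,Q_i)\ge\frac{\kappa\delta}2\Big\{\mathbb E\,\varphi(\psi_i/\rho\bmod1)-2\sqrt{3c_*^3}\Big\}.$$
Uniformly for $i\ge n/2$, the expectation in braces tends to $\int\varphi>0$. Choose $c_*$ small and sum over $i$. The supremum over $f$ is at least the average over the signs.

*Upper bound with known $f$.* Let $m_i$ be the conditional mean of $\psi_i$ given the side measurements alone. The error covariance is $P_i\,\mathrm{Id}$, where $P_0=0$ and $P_{i+1}=P_i/(1+P_i)+h$. Hence $P_i\le2h^{1/2}$.

Let $\hat\theta_i$ maximize $\ell(\cdot,Q^{f(m_i)})$, and put $F(x)=\max_\theta\ell(\theta,Q^{f(x)})$. In a Taylor expansion of $f$ around $m_i$, the linear term has mean zero. Therefore
$$\mathbb E\,r(\hat\theta_i,Q_i)\le\mathbb EF(\psi_i)-\mathbb EF(m_i)+\tfrac32\bar a\sup|b|\,P_i.$$
The bounds on $f$ and $\nabla^2f$ also bound $\nabla f$, so $F$ is Lipschitz uniformly over $\mathcal G_3(\bar a)$. The vectors $\psi_i$ and $m_i$ are centred Gaussian, with covariances $ih\,\mathrm{Id}$ and $(ih-P_i)\,\mathrm{Id}$. For $i\ge1$ it follows that
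$$|\mathbb EF(\psi_i)-\mathbb EF(m_i)|\le C\big(\sqrt{ih}-\sqrt{ih-P_i}\big)\le CP_i/\sqrt{ih}.$$
The regret at $i=0$ is zero. Summing over $i$ gives $R_h\le Ch^{1/2}$. ■
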